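# The round complexity of fitting linear models under local privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many rounds of interaction are needed to fit a linear model with a convex Lipschitz loss when the examples are held by locally private users. For general convex constraint sets on which the predictions are bounded, and with polynomially many users, we show that excess risk $\alpha$ takes $\alpha^{-1/2}$ rounds up to logarithmic factors. The upper bound comes from a new reweighted least-squares method whose error after $T$ steps is $O(T^{-2}\log T)$, although the loss is nonsmooth. The matching lower bound holds for all protocols, including those in which every user speaks in every round. For this class of problems, this settles a question of Dagan and Feldman. Under Euclidean norm bounds the method needs only $\widetilde O(\alpha^{-2/5})$ rounds, improving on the $\widetilde O(\alpha^{-2/3})$ of ball acceleration, and we prove a lower bound of $\widetilde\Omega(\alpha^{-1/3})$.

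**Keywords:** local differential privacy, round complexity, linear model, statistical query, reweighted least squares

## 1. Introduction

In locally private learning, each user randomizes her message before the server sees it. Every round of such messages involves a large population of devices, so rounds are expensive. Gradient methods use few samples in this model (Duchi et al., 2013) but many rounds. We determine how many are needed for linear models, which include support vector machines, logistic regression and quantile regression.

Let $W\subset\mathbb R^d$ be a public compact convex set. An example $z$ consists of a vector $x\in\mathbb R^d$ and a convex 1-Lipschitz loss $\ell_z:[-1,1]\to\mathbb R$. Each of $n$ users holds an independent example from an unknown distribution $P$. The server must output $\hat w\in W$ that nearly minimizes
$$F(w)=\mathbb E_{z\sim P}\,\ell_z(\langle w,x\rangle).$$
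We consider two normalizations, of which the second is a special case of the first.

- **(B) Bounded predictions:** $|\langle w,x\rangle|\le1$ for all $w\in W$ and all examples. This covers every pair of dual norms.
- **(E) Euclidean bounds:** $\|w\|_2\le1$ for all $w\in W$, and $\|x\|_2\le1$.

Fix a privacy level $\varepsilon\in(0,1]$. Let $\mathcal E_{\rm B}(T,n,d)$ be the minimax value of $\mathbb EF(\hat w)-\min_WF$ for $T$-round protocols under (B), in the worst case over $W$. Define $\mathcal E_{\rm E}(T,n,d)$ likewise.

Smith et al. (2017) began the study of rounds in locally private convex optimization. Wang et al. (2020) gave a one-round protocol for linear models whose sample size is exponential in a power of $1/\alpha$. Dagan and Feldman (2020) proved that one round does require exponentially many samples. They left open whether a small number of rounds suffices.

General optimization methods give the best upper bounds that we know of. Smoothing followed by acceleration (Nesterov, 2005) takes $O(1/\alpha)$ rounds. Under (B), it is run in the norm given by $\mathbb E\,xx^\top$. With Euclidean bounds, higher-order methods reduce the exponent to $4/5$ (Bullins, 2020), and ball acceleration applied to a smoothed loss reduces it to $2/3$ (Carmon et al., 2020). We know of no published multi-round lower bound for linear models that applies to all protocols.

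### 1.1 Overview of the results

**Theorem 1.** There is an absolute constant $C$ such that the following hold for $T\ge4$.

(i) If $n\ge C\varepsilon^{-2}d^6T^{10}\log(dT)$, then
$$\mathcal E_{\rm B}(T,n,d)\lesssim\frac{\log T}{T^2},\qquad \mathcal E_{\rm E}(T,n,d)\lesssim\frac{\log T}{T^{5/2}}.$$

(ii) If $d\ge CT^3\log^{10}(nT)$, then
$$\mathcal E_{\rm B}(T,n,d)\gtrsim\frac1{T^2\log^8(nT)},\qquad \mathcal E_{\rm E}(T,n,d)\gtrsim\frac1{T^3\log^{11}(nT)}.$$

For fixed $\varepsilon$, both conditions can be met with $d$ and $n$ polynomial in $T$. The theorem has three consequences.

- Under (B), the round complexity is $\widetilde\Theta(\alpha^{-1/2})$. Quasi-polynomially many users do not lower the exponent.
- Under (E), the exponent lies in $[1/3,2/5]$, below the $2/3$ of ball acceleration. We do not close this gap.
- The same exponents hold for the number of adaptive batches of statistical queries (Kearns, 1998).

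The protocol is explicit. Each user sends one bit, and the server solves convex quadratic programs over $W$. We have not optimized the polynomial in (i). The lower bound uses the hinge loss and a specific public polytope $W$.

### 1.2 Other related work

**Reweighted least squares.** Chin et al. (2013) and Ene and Vladu (2019) analyze reweighting methods for $\ell_1$ regression with relative error. Their iteration counts grow polynomially with the number of examples. Ours is for additive error and does not depend on that number. Our analysis borrows optimistic dual updates (Rakhlin and Sridharan, 2013), their use for acceleration (Wang and Abernethy, 2018), self-tuned regularization (de Rooij et al., 2014), and the damping of long steps (Carmon et al., 2022). The new ingredient is the rule that ties each example's weight to the slack in its dual variable.

**Parallel convex optimization.** Lower bounds on the number of rounds are known for algorithms that see a function only near the queried points (Nemirovski, 1994; Woodworth et al., 2018). They do not cover locally private protocols, since a user can compute any function of her example.

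**Interaction in local privacy.** Kasiviswanathan et al. (2011) separated one round from two by means of masked parities. Joseph et al. (2020) used pointer chasing to separate other forms of interaction. Our lower bound uses both ideas. The difficulty is to encode a long chain of masked parities in a convex objective without losing a constant factor at each link.

## 2. Preliminaries

**Notation.** The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $\|\cdot\|$ is the Euclidean norm. We write $\operatorname{clip}(v)=\max(-1,\min(1,v))$ and $P[h]=\mathbb E_{z\sim P}h(z)$. The point $w^*$ minimizes $F$ on $W$.

### 2.1 Protocols

In each round, every user sends a message from a countable set. Its law depends on her example, a public random seed, and the messages of earlier rounds.

Fix the seed and a transcript. Let $Q_{\nu,t}(z)$ be the product of the probabilities with which user $\nu$, holding $z$, sends her messages in rounds $1,\dots,t$, and put $Q_{\nu,0}=1$. The protocol is $\varepsilon$-locally private if
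$$Q_{\nu,t}(z)\le e^\varepsilon Q_{\nu,t}(z')$$
for all $\nu,t,z,z'$, all seeds and all transcripts. The output is a function of the seed and the transcript.

### 2.2 Two reductions

For the upper bounds, it suffices to treat the absolute loss. A user draws $y\in[-1,1]$ with $\Pr(y\le v)=(1+\ell_z'(v))/2$ for $-1\le v<1$, where $\ell_z'$ is the right derivative. Then $\mathbb E_y|v-y|$ has right derivative $\ell_z'(v)$, so it differs from $\ell_z(v)$ by a constant on $[-1,1]$. In Sections 3 and 4 we therefore take $z=(x,y)$ and
$$F(w)=\mathbb E|r_z(w)|,\qquad r_z(w)=\langle w,x\rangle-y\in[-2,2].$$

We may also assume that $W\subset[-1,1]^d$ and $x\in[-1,1]^d$. This already holds under (E). Under (B), restrict to the span of $W$ and use a basis $v_1,\dots,v_d\in W$ of largest absolute determinant (Awerbuch and Kleinberg, 2008). By Cramer's rule, points of $W$ have coordinates in $[-1,1]$. The dual coordinates $\langle v_i,x\rangle$ lie in $[-1,1]$ by (B).

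## 3. A general result

Fix $T\ge2$ and a scale $J\ge1/T$. Each example carries a state
$$\xi=(a,A,R,S,p,\kappa)\in\mathbb R^6,$$
which can be computed from the example and the public history. The numbers $a$ and $A$ are common to all examples. The ratio $R/A$ is the residual of the averaged iterate, $S/A$ is a dual variable, and $\kappa$ is a least-squares weight.

**The scalar rule.** Let $r^-$ be the residual at the previous iterate, and put $a^+=a+1$. Before its next residual $r$ is known, the example commits to an affine response $g(r)=b+hr$ with $h\ge0$.

- *Near case, $|r^-|\le2J$.* Let $s$ be the smallest solution in $[-1,1]$ of
$$s=\operatorname{clip}\Big(\frac{\kappa^+R}{(a^+)^2}+\frac p{a^+}\Big),\qquad\text{where}\quad \kappa^+=\kappa+\frac{a^+(1-|s|)}{3J}.\tag{1}$$
A solution exists by the intermediate value theorem. Set $g(r)=a^+s-p+\kappa^+r$ and $p^+=\kappa^+r$. Call $r$ *admissible* if $|r|\le3J$.
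- *Far case, $|r^-|>2J$.* Set $s=\operatorname{sign}(r^-)$, $g(r)=a^+s$, $\kappa^+=\kappa$ and $p^+=p$. Call $r$ *admissible* if $sr\ge J$.

In both cases the proposed state $\xi^+$ is completed by
$$A^+=A+a^+,\qquad R^+=R+a^+r,\qquad S^+=S+g(r).$$
Every $r$ with $|r-r^-|\le J$ is admissible.

**The method.** Start from $w_0\in W$ and a function $\bar s(z)\in[-1,1]$ satisfying
$$\mathbb E\big[|r_z(w_0)|-\bar s(z)\,r_z(w^*)\big]\le5J.\tag{2}$$
Set $\xi_0=(0,\,6,\,6r_z(w_0),\,6\bar s(z),\,6\bar s(z),\,2/J)$, and fix $\mu\ge0$. Round $t=1,\dots,T$ has three steps.

1. The scalar rule, applied to $\xi_{t-1}$ and $r^-=r_z(w_{t-1})$, defines $b(z)$, $h(z)$ and the quadratic
$$q_t(w)=\mathbb E\big[b\,r_z(w)+\tfrac12h\,r_z(w)^2\big].$$
The server obtains a convex quadratic $\hat q_t$ with
$$|\langle\nabla\hat q_t(w)-\nabla q_t(w),\,w-w'\rangle|\le T^{-2}\qquad\text{for all }w,w'\in W.\tag{3}$$
2. The server announces a damping factor $\beta_t\in(0,1]$ and a point
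$$w_t\in\arg\min_{w\in W}\ \beta_t\hat q_t(w)+\tfrac\mu2\|w-w_{t-1}\|^2.\tag{4}$$
3. Each state becomes $\xi_t=(1-\beta_t)\xi_{t-1}+\beta_t\xi^+$, with $\xi^+$ evaluated at $r=r_z(w_t)$.

The output is
$$\hat w=\frac1{A_T}\Big(6w_0+\sum_{t=1}^T\beta_t(a_{t-1}+1)w_t\Big).$$
This is a convex combination of points of $W$, and $R_T=A_T\,r_z(\hat w)$.

**Proposition 2.** Suppose that (2) and (3) hold and that every residual $r_z(w_t)$, $t\ge1$, is admissible. Then $A_T\ge\frac12(\sum_t\beta_t)^2$, and
$$A_T\big(F(\hat w)-F(w^*)\big)+\frac\mu2\sum_{t=1}^T\|w_t-w_{t-1}\|^2\le J(40+12\log T)+\frac\mu2\|w_0-w^*\|^2.$$

The proof rests on a potential function for a single example. For $\lambda\ge0$, define the Huber function
$$\Psi(R,\lambda)=\max_{|s|\le1}\Big\{sR+\frac\lambda2(1-s^2)\Big\}\ \ge\ |R|.$$
For $\lambda>0$ the maximizer is $\operatorname{clip}(R/\lambda)$. It equals $\partial_R\Psi$ and is $1/\lambda$-Lipschitz in $R$. Let
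$$V(\xi)=\Psi\Big(R,\frac{a^2}\kappa\Big)+\frac{p^2}{2\kappa}-6J\log\frac{J\kappa}2$$
on the convex set
$$\mathcal D=\big\{\xi:\ a\ge0,\ \ A\ge a^2/2,\ \ \kappa\ge2/J,\ \ |p|\le3J\kappa,\ \ |S-p|+3J\kappa\le A\big\}.$$
Note that $\xi_0\in\mathcal D$ and that $|S|\le A$ on $\mathcal D$.

**Lemma 3.** The function $V$ is convex on $\mathcal D$. If $\xi\in\mathcal D$ and $r$ is admissible, then $\xi^+\in\mathcal D$ and
$$V(\xi^+)-V(\xi)\le g(r)\,r.$$

The idea behind (1) is as follows. A large weight $\kappa$ pays for the error in predicting the next residual, but it perturbs $S$ by up to $3J\kappa$. The rule raises $\kappa$ only when $|s|<1$, by exactly the amount that the unused range of $S$ can absorb.

*Proof.* The functions $a^2/\kappa$, $p^2/\kappa$ and $-\log\kappa$ are convex. Since $1-s^2\ge0$, the first term of $V$ is a maximum of convex functions. Hence $V$ is convex.

In both cases of the rule,
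$$S^+-p^+=S-p+a^+s,\qquad 3J(\kappa^+-\kappa)=a^+(1-|s|).$$
Therefore $|S^+-p^+|+3J\kappa^+\le A+a^+=A^+$. We also have $\kappa^+\ge\kappa$ and $A^+\ge a^2/2+a+1\ge(a^+)^2/2$. The bound $|p^+|\le3J\kappa^+$ follows from admissibility in the near case and is inherited in the far case. Thus $\xi^+\in\mathcal D$.

Put $\lambda=a^2/\kappa$ and $\lambda^+=(a^+)^2/\kappa^+$. Then $\lambda^+-\lambda\le2a^+/\kappa^+$, so
$$(\lambda^+-\lambda)\frac{1-u^2}2\le\frac{2a^+}{\kappa^+}(1-|u|)\qquad\text{for all }|u|\le1.\tag{5}$$

*Far case.* Only the first term of $V$ changes. Let $u$ be the maximizer in $\Psi(R^+,\lambda^+)$, and use it as a candidate in $\Psi(R,\lambda)$. By (5) and $2/\kappa^+\le J\le|r|$,
$$V(\xi^+)-V(\xi)\le a^+|u||r|+a^+|r|(1-|u|)=a^+|r|=g(r)\,r.$$

*Near case.* Put $\hat r=p/\kappa^+$ and $\hat R=R+a^+\hat r$. Equation (1) says that $s=\operatorname{clip}(\hat R/\lambda^+)$. Since $R^+-\hat R=a^+(r-\hat r)$, the smoothness of $\Psi(\cdot,\lambda^+)$ at $\hat R$ gives
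$$\Psi(R^+,\lambda^+)\le sR^++\frac{\lambda^+}2(1-s^2)+\frac{\kappa^+}2(r-\hat r)^2.$$
We also have
$$\Psi(R,\lambda)\ge sR+\frac\lambda2(1-s^2),\qquad \frac{(p^+)^2}{2\kappa^+}-\frac{p^2}{2\kappa}\le\frac{\kappa^+}2(r^2-\hat r^2).$$
Together with (5), these show that the first two terms of $V$ increase by at most
$$a^+sr+\kappa^+(r-\hat r)r+\frac{2a^+(1-|s|)}{\kappa^+}=g(r)\,r+6J\,\frac{\kappa^+-\kappa}{\kappa^+}.$$
The last summand is at most $6J\log(\kappa^+/\kappa)$, which is the decrease in the third term of $V$. ∎

**Proof of Proposition 2.** By Lemma 3 and the convexity of $\mathcal D$, all states lie in $\mathcal D$. Since $a_T=\sum_t\beta_t$, the first claim follows.

Let $\Delta_t=\mathbb E[V(\xi_t)-S_t\,r_z(w^*)]$. We have $V(\xi_0)\le6|r_z(w_0)|+9J$, so $\Delta_0\le39J$ by (2). Lemma 3 and the convexity of $V$ give
$$\Delta_t-\Delta_{t-1}\le\beta_t\,\mathbb E\big[g(r_z(w_t))\,(r_z(w_t)-r_z(w^*))\big]=\beta_t\langle\nabla q_t(w_t),w_t-w^*\rangle.$$
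By (3) and the optimality condition for (4), this is at most
$$T^{-2}+\frac\mu2\big(\|w_{t-1}-w^*\|^2-\|w_t-w^*\|^2-\|w_t-w_{t-1}\|^2\big).$$
Summing over $t$ and using $1/T\le J$, we obtain
$$\Delta_T+\frac\mu2\sum_t\|w_t-w_{t-1}\|^2\le40J+\frac\mu2\|w_0-w^*\|^2.$$
Finally, $3J\kappa_T\le A_T\le6+T(T+1)/2\le6T^2$, so $V(\xi_T)\ge A_T|r_z(\hat w)|-12J\log T$. Since $|S_T|\le A_T$,
$$\Delta_T\ge A_T\big(F(\hat w)-F(w^*)\big)-12J\log T.$$
Combining the last two displays proves the proposition. ∎

## 4. Upper bounds

We apply Proposition 2 with two choices of $J$, and then implement the method privately.

### 4.1 Bounded predictions

**Theorem 4.** Under (B), take $J=1$, $\mu=0$, $\beta_t=1$, $\bar s=0$ and any $w_0\in W$. If (3) holds, then
$$F(\hat w)-F(w^*)\le\frac{80+24\log T}{T^2}.$$

*Proof.* All residuals lie in $[-2,2]$. Hence (2) holds, the near case always applies, and every residual is admissible. Apply Proposition 2 with $A_T\ge T^2/2$. ∎

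Each step here is one weighted least-squares problem over $W$. The bound does not depend on the dimension, the number of examples or the shape of $W$.

### 4.2 Euclidean bounds

Under (E), a step of length $J$ changes every residual by at most $J$. This lets us work at a smaller scale:
$$J=7/\sqrt T,\qquad\mu=J(40+12\log T).$$

To obtain (2), first run $K=\lceil J^{-2}\rceil\le T$ steps of the projected subgradient method,
$$v_{j+1}=\Pi_W(v_j-J\hat G_j),\qquad v_1\in W.$$
Here $\hat G_j$ estimates $G_j=\mathbb E[\operatorname{sign}(r_z(v_j))\,x]$ and satisfies
$$\|\hat G_j\|\le1,\qquad\|\hat G_j-G_j\|\le J.\tag{6}$$
Set $w_0=\frac1K\sum_{j\le K}v_j$ and $\bar s(z)=\frac1K\sum_{j\le K}\operatorname{sign}(r_z(v_j))$.

In each of the next $T$ rounds, take $\beta_t=1$ if the resulting step has length at most $J$. Otherwise, choose $\beta_t\in(0,1)$ so that the length lies in $[J/2,J]$. Such a value exists because the minimizer in (4) is continuous in $\beta_t$ and equals $w_{t-1}$ at $\beta_t=0$. The server finds it by bisection, without further interaction.

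**Theorem 5.** Under (E), if (3) and (6) hold, this method uses at most $2T$ rounds and satisfies
$$F(\hat w)-F(w^*)\le\frac{168\,(40+12\log T)}{T^{5/2}}.$$

*Proof.* Expanding $\|v_{j+1}-w^*\|^2\le\|v_j-J\hat G_j-w^*\|^2$ and summing gives
$$\sum_{j\le K}\langle\hat G_j,v_j-w^*\rangle\le\frac2J+\frac{KJ}2.$$
By Jensen's inequality and (6), the left side of (2) is at most
$$\frac1K\sum_{j\le K}\langle G_j,v_j-w^*\rangle\le2J+\frac J2+2J\le5J.$$

All later steps have length at most $J$, so all residuals are admissible. The right side of Proposition 2 is at most $3\mu$, and both terms on its left side are nonnegative.

Each round with $\beta_t<1$ contributes at least $\mu J^2/8$ to the second term. There are therefore at most $24/J^2\le T/2$ such rounds. Hence $A_T\ge T^2/8$, and the excess risk is at most $24\mu/T^2$. ∎

### 4.3 Private implementation

**Lemma 6.** With $O(\varepsilon^{-2}d^6T^{10}\log(dT))$ users, each sending one $\varepsilon$-private bit, conditions (3) and (6) can be met in all rounds with probability at least $1-T^{-3}$.

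Appendix A gives the proof. The excess risk never exceeds 2, so the failure event adds at most $2T^{-3}$ to its expectation. Theorem 1(i) now follows from Theorem 4, and from Theorem 5 with $\lfloor T/2\rfloor$ in place of $T$.

## 5. Lower bounds

**Theorem 7.** Let $T,n\ge1$ and $k=\lceil2\log_2(128nT)\rceil$. There is a polytope $W\subset[0,1]^d$, with $d\le64T^3k^{10}$ and $\max_{w\in W}\|w\|\le4Tk^3$, that has the following property. For every $T$-round 1-locally private protocol with $n$ users, there is a distribution on $\{x:\|x\|_1\le1\}$ for which $F(w)=\mathbb E\max(\langle w,x\rangle,0)$ satisfies
$$\Pr\Big(F(\hat w)-\min_WF\ge\frac1{320\,T^2k^8}\Big)\ge\frac12.$$

The instance hides a sequence of $T+1$ keys. We show that a nearly optimal point determines all of them, whereas a protocol learns only one per round.

### 5.1 The construction

Choose a prime $q\in[2Tk^4,4Tk^4]$. A *key sequence* is $\pi=(\pi_0,\dots,\pi_{T+1})$ with $\pi_j\in\{0,1\}^k$ and $\pi_0=0$. We also view $\pi_j$ as the polynomial $\pi_j(i)=\sum_{b=1}^k\pi_{j,b}\,i^{b-1}$ over $\mathbb F_q$.

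An example is indexed by $\zeta=(j,i,i',v,c,l,\sigma)$, where
$$0\le j\le T,\quad i,i'\in\mathbb F_q,\quad v\in\{0,1\}^k,\quad c\in\{0,\dots,k\},\quad1\le l\le k,\quad\sigma\in\{0,1\}.$$
With inner products taken over the integers, define
$$U(\zeta,\pi)=\mathbf 1\{\pi_j(i)=i'\}\,\Big(\mathbf 1\{\sigma\ne\pi_{j+1,l}\}-(\langle v,\pi_j\rangle-c)^2\Big).\tag{7}$$

This is linear in a short feature vector $\Phi(\pi)$. The coordinates of $\Phi(\pi)$ are the products $\mathbf 1\{\pi_j(i)=i'\}\,m(\pi)$, for all $(j,i,i')$ and all monomials
$$m\in\{1\}\cup\{\pi_{j,b}\pi_{j,b'}:b\le b'\}\cup\{\pi_{j+1,l}:l\le k\}.$$
There are at most $2k^2$ monomials for each $j$. The second factor in (7) is a combination of them whose coefficients have absolute sum at most $2+4k^2\le5k^2$. Hence there are vectors $x(\zeta)$ with
$$\|x(\zeta)\|_1\le1,\qquad\langle\Phi(\pi),x(\zeta)\rangle=\frac{U(\zeta,\pi)}{5k^2}\quad\text{for all }\pi.$$

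Let $W$ be the convex hull of the points $\Phi(\pi)$. The ambient dimension is at most $2k^2(T+1)q^2\le64T^3k^{10}$. Each $\Phi(\pi)$ is a 0–1 vector with at most $2k^2(T+1)q\le16T^2k^6$ ones, which gives the stated norm bound.

For a hidden key sequence $\theta$, let $P_\theta$ draw $j,i,i',v,c,l$ independently and uniformly, and set
$$\sigma=\langle v,\theta_j\rangle+c+\theta_{j+1,l}\pmod2.$$
Thus link $j$ publishes a bit of the next key, masked by a parity of the current key. Write $F_\theta$ for the resulting objective.

### 5.2 Nearly optimal points determine the keys

**Lemma 8.** Put $\gamma=1/(160T^2k^8)$. Then $\min_WF_\theta=0$ for every $\theta$. For each $w\in W$, at most one $\theta$ has $F_\theta(w)<\gamma/2$.

The square in (7) keeps the hinge inactive on masked examples, but it also rewards wrong keys. The first factor in (7) makes this reward so rare that $T$ links together cannot offset one mistake.

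*Proof.* If $\langle v,\theta_j\rangle=c$, then $\sigma=\theta_{j+1,l}$ and $U(\zeta,\theta)=0$. Otherwise the square in (7) is at least 1, and $U(\zeta,\theta)\le0$. So $F_\theta(\Phi(\theta))=0$.

Let $E$ be the event that $\theta_j(i)=i'$ and $\langle v,\theta_j\rangle=c$. It has probability $1/(q(k+1))$. Given $E$, the variables $j,i,v,l$ are still independent and uniform, and $\sigma=\theta_{j+1,l}$. The linear function
$$\Lambda(w)=\mathbb E\big[\mathbf 1_E\langle w,x(\zeta)\rangle\big]$$
satisfies $\Lambda\le F_\theta$ and $\Lambda(\Phi(\theta))=0$.

Fix $\pi\ne\theta$, and consider $u_j=\mathbb E[U(\zeta,\pi)\mid E,j]$.

- If $\pi_j=\theta_j$, then $u_j$ is the fraction of coordinates in which $\pi_{j+1}$ and $\theta_{j+1}$ differ. It is nonnegative, and it is at least $1/k$ when $j+1$ is the first index at which $\pi$ and $\theta$ differ.
- If $\pi_j\ne\theta_j$, then the two polynomials agree at fewer than $k$ points. The square in (7) is at most $k^2$, so $u_j\ge-k^3/q$.

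The second case occurs for at most $T$ indices. Hence $\sum_ju_j\ge1/k-Tk^3/q\ge1/(2k)$, and
$$\Lambda(\Phi(\pi))\ge\frac1{5k^2}\cdot\frac1{q(k+1)}\cdot\frac1{2k(T+1)}\ge\gamma.$$

Now fix one representation $w=\sum_\pi\lambda_\pi\Phi(\pi)$ as a convex combination. For every $\theta$, we have shown that $F_\theta(w)\ge\gamma(1-\lambda_\theta)$. At most one $\theta$ has $\lambda_\theta>1/2$. ∎

### 5.3 One key per round

Draw $\theta_1,\dots,\theta_{T+1}$ independently and uniformly. Let $P_{\theta,t}$ be $P_\theta$ with $\sigma$ replaced by an independent uniform bit whenever $j\ge t$. This distribution depends only on $\theta_1,\dots,\theta_t$.

The next lemma is the Parseval argument for parities (Kearns, 1998; Blum et al., 1994).

**Lemma 9.** For $1\le t\le T$ and every fixed function $h(\zeta)$, the difference $P_\theta[h]-P_{\theta,t}[h]$ depends only on $\theta_t,\dots,\theta_{T+1}$, and
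$$\mathbb E_\theta\big|P_\theta[h]-P_{\theta,t}[h]\big|\le2^{-k/2}\|h\|_\infty.$$

*Proof.* The difference equals $(T+1)^{-1}\sum_{j=t}^T\rho_j$, where
$$\rho_j=\mathbb E\big[h(\zeta)(-1)^{\sigma+c+\theta_{j+1,l}}(-1)^{\langle v,\theta_j\rangle}\big]$$
and the expectation is over independent uniform $i,i',v,c,l,\sigma$. For fixed $\theta_{j+1}$, this is the Fourier coefficient at $\theta_j$ of a function of $v$ bounded by $\|h\|_\infty$. Parseval's identity gives $\mathbb E_{\theta_j}\rho_j^2\le2^{-k}\|h\|_\infty^2$. The claim follows from the Cauchy–Schwarz and triangle inequalities. ∎

**Lemma 10.** Consider any $T$-round 1-locally private protocol with $n$ users. The joint law of $(\theta,\hat w)$ is within total variation distance $32nT\,2^{-k/2}$ of a law under which $\theta_{T+1}$ is uniform and independent of $(\theta_1,\dots,\theta_T,\hat w)$.

The proof, given in Appendix B, replaces $P_\theta$ by $P_{\theta,t}$ in round $t$.

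**Proof of Theorem 7.** Under the second law in Lemma 10, Lemma 8 shows that $F_\theta(\hat w)<\gamma/2$ has probability at most $2^{-k}\le1/4$. By the choice of $k$, the two laws are at distance at most $1/4$. So in the real execution, $F_\theta(\hat w)\ge\gamma/2$ with probability at least $1/2$ on average over $\theta$. The same then holds for some fixed $\theta$. ∎

This instance satisfies (B). After dividing $W$ by $4Tk^3$ it satisfies (E), and all excess risks are divided by the same factor. Padding with zero coordinates gives Theorem 1(ii).

Theorem 7 also applies to statistical query algorithms. By the randomized response of Appendix A, an algorithm making $N$ queries of tolerance $\tau$ in $T$ batches can be simulated in $T$ rounds by $O(N\tau^{-2}\log(2N))$ users, with failure probability at most $1/4$.

## 6. Conclusion

For linear models with bounded predictions, the best excess risk after $T$ rounds is $T^{-2}$ up to logarithms. A single weighted least-squares problem per round attains it, and no other use of polynomially many private messages improves the exponent. Under Euclidean bounds the rate lies between $T^{-3}$ and $T^{-5/2}$. We leave open the exact exponent in that case, and the smallest sample size at which the optimal number of rounds can be reached.

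## Appendix A. Proof of Lemma 6

To estimate the mean of $f(z)\in[-B,B]$, each of several fresh users sends a sign with expectation $\varepsilon f(z)/(3B)$. This is $\varepsilon$-private, because $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$ for $\varepsilon\le1$. By Hoeffding's inequality, $O(B^2\varepsilon^{-2}\tau^{-2}\log(2/\delta))$ users give error at most $\tau$ with probability $1-\delta$.

In round $t$ we have $\nabla q_t(w)=u+Mw$, where
$$u=\mathbb E[(b-hy)x],\qquad M=\mathbb E[h\,xx^\top]\succeq0.$$
The steps in Section 4 are admissible whether or not earlier estimates were accurate, so the states always lie in $\mathcal D$. Consequently $|b|\le A^+\le6T^2$ and $0\le h\le A^+/(3J)$. Since $J\ge T^{-1/2}$ in both applications, each entry of $u$ and $M$ is the mean of a function bounded by $8T^{5/2}$.

Estimate each entry to accuracy $\tau=1/(4d^2T^2)$. Project the estimate of $M$ onto the symmetric positive semidefinite matrices in Frobenius norm. The errors in $u$ and $M$ are then at most $\sqrt d\,\tau$ and $d\tau$. Since $\|w\|\le\sqrt d$ on $W$, the left side of (3) is at most
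$$2\sqrt d\,\big(\sqrt d\,\tau+d^{3/2}\tau\big)\le4d^2\tau=T^{-2}.$$
Estimating the entries of $G_j$ to the same accuracy and projecting onto the unit ball gives (6).

There are at most $4Td^2$ means in total. Take $\delta=1/(4T^4d^2)$ and apply a union bound, conditioning on the past in each round. Each mean uses $O(\varepsilon^{-2}d^4T^9\log(dT))$ users, which gives the stated total. ∎

## Appendix B. Proof of Lemma 10

Fix the public seed, and regard $Q_{\nu,t}$ as a function of $\zeta$. The likelihood of a transcript factorizes over the users. So, given $\theta$ and the first $t-1$ rounds, the messages of round $t$ are independent, and user $\nu$ sends $m$ with probability
$$P_\theta[Q_{\nu,t}]\big/P_\theta[Q_{\nu,t-1}],$$
where the numerator depends on $m$.

Define an *ideal execution* by using $P_{\theta,t}$ in place of $P_\theta$ in this formula. This gives a probability distribution on $m$, since $\sum_mQ_{\nu,t}=Q_{\nu,t-1}$ pointwise. In the ideal execution, the law of the first $t$ rounds depends only on $\theta_1,\dots,\theta_t$. Taking $t=T$ gives the required independence.

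To compare the two executions, fix a reference example $\zeta_0$. By privacy, a transcript that is possible for one example is possible for all, and we consider only such transcripts. Put
$$h_m=\frac{Q_{\nu,t}}{Q_{\nu,t}(\zeta_0)},\qquad h=\frac{Q_{\nu,t-1}}{Q_{\nu,t-1}(\zeta_0)},\qquad\omega(m)=\frac{Q_{\nu,t}(\zeta_0)}{Q_{\nu,t-1}(\zeta_0)}.$$
Then $h_m$ and $h$ take values in $[1/e,e]$, and $\omega$ is a probability distribution. The real probability of $m$ is $\omega(m)P_\theta[h_m]/P_\theta[h]$. The ideal probability is the same expression with $P_{\theta,t}$. The total variation distance between the two laws of this message is therefore at most
$$\frac12\sum_m\omega(m)\Big(e\,\big|P_\theta[h_m]-P_{\theta,t}[h_m]\big|+e^3\big|P_\theta[h]-P_{\theta,t}[h]\big|\Big).$$

The objects $\omega$, $h$ and $(h_m)_m$ are determined by the first $t-1$ rounds. In the ideal execution, those rounds are independent of $\theta_t,\dots,\theta_{T+1}$. By Lemma 9, the ideal expectation of the last display is at most
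$$\tfrac12(e^2+e^4)\,2^{-k/2}\le32\cdot2^{-k/2}.$$

Run both executions with the same $\theta$, and couple each of the $nT$ messages maximally as long as the earlier rounds agree. The probability that the executions ever differ is at most $32nT\,2^{-k/2}$. Averaging over the seed proves the lemma. ∎
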